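# How Many Descriptions Can $\ell_p$ Slack Norm SVDD Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_p$ slack norm support vector data description ($\ell_p$-SVDD) treats the exponent of the slack penalty as a free parameter in order to gain descriptive capacity. We determine how large this gain can be by counting the $\varepsilon$-separated centres obtainable from one training set. For positive training objects with features in the unit ball, the worst-case count over training sets and kernels is $\Theta(\varepsilon^{-2})$ for a fixed exponent, $\exp(\Theta(1/\varepsilon))$ for a free exponent, and $\exp(\Theta(1/\varepsilon^2))$ for arbitrary convex penalties. None of these bounds depends on the sample size or the dimension.

For a free exponent, we also determine the order of the logarithm of the count at each sample size. The full gain requires a sample triply exponential in $1/\varepsilon$. With labelled negative objects, the count is unbounded even at constant separation.

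## 1. Introduction

One-class classification learns a description of a target class and flags the objects that depart from it. Support vector data description (SVDD) [2] uses a hyper-sphere in a feature space and charges linearly for the training objects left outside. Test objects are ranked by their distance to the centre, so the centre determines the entire ROC curve.

Rahimzadeh Arashloo [1] replaced the linear charge by $c\sum_k\zeta_k^p$, where the $\zeta_k$ are the slacks and both $c$ and $p\ge1$ are tuned. That study argues that the free exponent increases the descriptive capacity of the method, and supports the argument with experiments. It does not quantify the increase, or ask whether more general penalties would add to it.

In this work, we answer both questions by counting the distinct centres that tuning can reach. Since the $\ell_p$ family has only two parameters, one might expect a count polynomial in the accuracy. It turns out to be exponential, although still far below the count for general convex penalties.

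### 1.1 Contributions

All results assume features of norm at most one. The first three concern training with positive objects only.

- We construct a training set with $\exp(\Omega(1/\varepsilon))$ $\varepsilon$-separated $\ell_p$-SVDD centres, and prove a matching upper bound for every training set.
- We determine the dependence on the sample size $n$, up to a constant factor in the logarithm of the count. We also give an explicit grid of exponents which, with $c$ free, approximates every centre.
- We show that the worst-case count over all convex slack penalties is $\exp(\Theta(1/\varepsilon^2))$.
- We show that with negative objects a free exponent admits no bound in terms of $\varepsilon$ alone.

### 1.2 Organisation

Section 2 reviews related work and Section 3 defines the quantities studied. Section 4 states the main theorem and proves its upper bounds. Section 5 gives the constructions and discusses their scope. Section 6 concludes.

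## 2. Prior work

The linear penalty is due to Tax and Duin [2]. The squared penalty and the convex formulation of SVDD are studied in [3]. General exponents were introduced in [1] and have since been combined with deep representations [4].

A second line of work follows the solution as one regularisation constant varies. Exact SVM paths can have exponentially many pieces [5], whereas approximate paths have size polynomial in the accuracy [6, 7]. Our fixed-exponent bound is an elementary statement of this kind and serves as a baseline.

The closest work concerns *portfolios*, which are sets containing a $(1+\delta)$-approximate minimiser of every norm in a class. For $n$ losses, size $O(\delta^{-1}\ln n)$ suffices for the $\ell_p$ norms and $n^{O(1/\delta)}$ for the ordered norms, and growth with $n$ is unavoidable for ordered norms on general feasible sets [8, 9]. Maurey's sampling argument [10] bounds the number of $\varepsilon$-separated points in the convex hull of the data by $n^{O(1/\varepsilon^2)}$.

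We borrow several tools. Sequences whose initial and final segments are linearly separated go back to James [11]. Their optimal margin in Hilbert space is inverse logarithmic in their length, as follows from the theory of triangular truncation [12]; see also [13]. We also use the decomposition of ordered norms into top-$m$ sums [8], the classical discretisation of monotone functions, and a Gaussian reweighting in the spirit of [14].

The bounds above either concern one parameter or grow with $n$. To our knowledge, the sharp orders obtained here, and the link between the slack exponent and triangular truncation, are new.

## 3. Methodology

We first recall the optimality conditions and then define descriptive capacity.

### 3.1 Preliminaries

Let the features $x_1,\dots,x_n$ lie in the unit ball of a real Hilbert space, with repetitions allowed. A *penalty* is a convex function $\psi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$. A description is a minimiser of

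$$E(O,\rho)=\rho+\sum_k\psi\big(\|x_k-O\|^2-\rho\big).\tag{1}$$

Here $O$ is the centre and $\rho$ is the squared radius. We let $\rho$ range over $\mathbb R$, which gives the dual problem solved in [1]. The $\ell_p$ method takes $\psi(h)=c\,h_+^p$ with $c>0$, and has a minimiser when $p>1$ or $nc\ge1$. Write

$$d_k=\|x_k-O\|^2,\qquad h_k=d_k-\rho,\qquad \zeta_k=(h_k)_+ .$$

In the variables $(O,\rho-\|O\|^2)$, the objective is $\|O\|^2$ plus a convex function. Hence $(O,\rho)$ is a minimiser exactly when there are weights $\alpha_k$ with

$$\alpha_k\in\partial\psi(h_k),\qquad \sum_k\alpha_k=1,\qquad O=\sum_k\alpha_kx_k.\tag{2}$$

In that case, for every $(O',\rho')$,

$$E(O',\rho')\ge E(O,\rho)+\|O-O'\|^2.\tag{3}$$

Thus the centre is unique, $d_k\le4$, $\alpha_k\ge0$, and $\alpha_k=0$ whenever $h_k<0$. The variance $V=\sum_k\alpha_kd_k$ lies in $[0,1]$, and for every $z$,

$$\sum_k\alpha_k\|x_k-z\|^2=V+\|O-z\|^2.\tag{4}$$

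Two descriptions of the same data, possibly with different penalties, therefore satisfy

$$2\|O-O'\|^2=\sum_k(\alpha'_k-\alpha_k)(h_k-h'_k)\le\sum_k(\alpha'_k-\alpha_k)(\zeta_k-\zeta'_k).\tag{5}$$

### 3.2 Descriptive capacity

The scores of two centres differ by $2\langle x,O'-O\rangle$ plus a constant. So $2\|O-O'\|$ is the uniform distance between their score functions on the unit ball, up to a change of threshold.

A set is *$\varepsilon$-separated* if all its pairwise distances are at least $\varepsilon$. Take the supremum, over training sets in any dimension, of the size of an $\varepsilon$-separated set of centres. Denote it by:

- $N_p(\varepsilon)$ when $p$ is fixed and $c$ varies;
- $N_{\rm all}(\varepsilon)$ when both $p$ and $c$ vary;
- $N_{\rm cvx}(\varepsilon)$ when every penalty is allowed.

We write $N_{\rm all}(n,\varepsilon)$ when the training set has at most $n$ objects. All implied constants are absolute.

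## 4. Descriptive capacity bounds

The main result is the following.

**Theorem 1** *Let $0<\varepsilon\le1/100$. Then:*

*(a) $N_p(\varepsilon)=\Theta(\varepsilon^{-2})$ for every $p\ge1$;*

*(b) $\ln N_{\rm all}(\varepsilon)=\Theta(1/\varepsilon)$;*

*(c) $\ln N_{\rm cvx}(\varepsilon)=\Theta(1/\varepsilon^2)$;*

*(d) for every $n\ge16$,*
$$\ln N_{\rm all}(n,\varepsilon)=\Theta\Big(\ln\frac1\varepsilon+\min\Big\{\frac1\varepsilon,\ \ln\ln\ln n\Big\}\Big).$$

*The lower bounds hold with unit-length features.*

We need Hilbert's inequality [15]. Its vector form follows from the scalar form by summing over coordinates.

**Theorem 2** *For vectors $U_1,\dots,U_J,W_1,\dots,W_J$ in a Hilbert space,*
$$\Big|\sum_{i\ne j}\frac{\langle U_j,W_i\rangle}{j-i}\Big|\le\pi\Big(\sum_j\|U_j\|^2\Big)^{1/2}\Big(\sum_i\|W_i\|^2\Big)^{1/2}.$$

The upper bounds rest on two further theorems. The first compares exponents.

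**Theorem 3** *Fix a training set.*

*(i) For fixed $p$, an $r$-separated set of centres has at most $1+r^{-2}$ members.*

*(ii) If $1\le p'<p\le3p'/2$, every $\ell_p$ centre is within $2\sqrt{(p-p')/p'}$ of an $\ell_{p'}$ centre.*

*(iii) If $1<p'<p$, every $\ell_p$ centre is within $\sqrt{2\ln n/(p'-1)}$ of an $\ell_{p'}$ centre.*

**Proof**

(i) Let $q$ be the conjugate exponent. By (2), $\sum_k\alpha_k\zeta_k=\|\alpha\|_q\|\zeta\|_p$, also when $p=1$. Order two solutions so that $\|\alpha'\|_q\le\|\alpha\|_q$. Hölder's inequality gives $\sum\alpha'_kh_k\le\sum\alpha_kh_k$, so $\|O-O'\|^2\le V-V'$ by (4). The variances are therefore $r^2$-separated in $[0,1]$.

For the other parts, let $\bar\zeta$ and $\bar\alpha$ be the largest slack and weight of the $\ell_p$ solution. Note that $\bar\zeta-\zeta_k\le4$.

(ii) Put $\theta=p-p'$ and $u_k=\zeta_k/\bar\zeta$, so that $\alpha_k=\bar\alpha u_k^{p-1}$. Choose $c'$ with $c'p'\bar\zeta^{p'-1}=\bar\alpha$. When $p'=1$ this gives $nc'\ge1$, so a solution exists.

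If $\zeta'_k>\zeta_k$, then $\alpha'_k\ge\alpha_k$. A term on the right of (5) is therefore positive only if $\zeta'_k<\zeta_k$ and $\alpha'_k>\alpha_k$. Bernoulli's inequality bounds such a term as follows.

- If $p'\le2$, then $\theta\le1$ and $\alpha'_k\le\bar\alpha u_k^{p'-1}$. The term is at most $\alpha_k\bar\zeta(u_k^{1-\theta}-u_k)\le4\theta\alpha_k$.
- If $p'>2$, then $\zeta'_k>\bar\zeta u_k^{1+\theta/(p'-1)}$. The term is at most $\alpha'_k\bar\zeta(u_k-u_k^{1+\theta/(p'-1)})\le4\theta\alpha'_k/(p'-1)$.

In both cases, summing gives $\|O-O'\|^2\le4\theta/p'$.

(iii) Put $t=1/(p-1)$, $t'=1/(p'-1)$ and $a_k=\alpha_k/\bar\alpha$, so that $\zeta_k=\bar\zeta a_k^t$. Choose $c'$ so that (2) reads $\zeta'_k=(t/t')\bar\zeta(\alpha'_k/\bar\alpha)^{t'}$. By monotonicity, replacing $\zeta'_k$ with $(t/t')\bar\zeta a_k^{t'}$ cannot decrease the right side of (5). Constants cancel in that sum, so $2\|O-O'\|^2\le\sum_k(\alpha_k-\alpha'_k)\omega_k$, where

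$$0\le\omega_k=\bar\zeta t\int_{a_k}^1(v^{t-1}-v^{t'-1})\,dv\le\bar\zeta(1-a_k^t)(1-a_k^{t'})\le4t'\ln\frac1{\alpha_k}.$$

The entropy of $\alpha$ is at most $\ln n$, which proves the claim. $\square$

Let $r\le2$ and $T\ge2$. Rounding exponents down to a geometric grid of ratio $1+r^2/64$ moves each centre by at most $r/4$. By (i), an $r$-separated set of centres with exponents in an interval $[P,TP]$ thus has size

$$O(r^{-4}\ln T).\tag{6}$$

By (iii), all exponents above $1+32r^{-2}\ln n$ can be rounded to that value with the same error. In the range of Theorem 1, it follows that

$$N_{\rm all}(n,\varepsilon)=O\big(\varepsilon^{-4}\ln(\varepsilon^{-1}\ln n)\big).\tag{7}$$

The next theorem removes the dependence on $n$.

**Theorem 4** *Let $0<r\le2$. Let $\mathcal F$ be an $r$-separated set of centres of one training set, contained in a ball of radius $2r$. If they are $\ell_p$ centres, with arbitrary exponents, then $\ln|\mathcal F|=O(1/r)$. For arbitrary penalties, $\ln|\mathcal F|=O(1/r^2)$.*

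**Proof for $\ell_p$ penalties**

We extract a sequence whose earlier and later members are linearly separated at every position. Put

$$\eta=r^2/24,\qquad Z=4+8/\eta,\qquad \Lambda=2Z/\eta,\qquad T=\lceil4\Lambda\ln\Lambda\rceil .$$

Then $(1+1/\Lambda)^T\ge\Lambda^2$. We may lose additive terms and factors that are polynomial in $1/r$. Fix one solution for each member of $\mathcal F$.

*Step 1: thinning.* By (6), we may discard the members with $p<2$.

Next consider members with $\rho\le-8/\eta$. For these, $0\le d_k-|\rho|\ln(1+d_k/|\rho|)\le\eta$. By (2), this gives $d_k=a+b\ln\alpha_k+\omega_k$ with $b>0$ and $\omega_k\in[0,\eta]$. Order two such members so that $\alpha'$ has at least the entropy of $\alpha$. Gibbs' inequality gives

$$\sum\alpha'_k\ln\alpha_k\le\sum\alpha'_k\ln\alpha'_k\le\sum\alpha_k\ln\alpha_k .$$

Hence $\|O-O'\|^2\le V-V'+\eta$ by (4). There are therefore $O(r^{-2})$ such members, and we discard them.

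The remaining members have $\rho\in(-8/\eta,4)$ and slacks at most $Z$. Pass to a subfamily on which $\rho$ and $\|O\|^2$ each vary by at most $\eta$. Then repeatedly select a member of smallest exponent $p$ and delete the others with exponent below $Tp$. By (6), this loses a polynomial factor.

Index the selected members by $j=0,1,\dots$ and write $s_j=p_j-1$. Since $s_0\ge1$ and $s_{j+1}\ge Ts_j$,

$$\Lambda^{s_i+1}\le(1+1/\Lambda)^{s_j}\qquad(i<j).\tag{8}$$

By (4), we also have

$$\sum_k\alpha^j_k(h^i_k-h^j_k)=\|O_i-O_j\|^2+\rho_j-\rho_i\ge23\eta\qquad(i\ne j).\tag{9}$$

*Step 2: a common slack scale.* Put $A=c_0p_0$ and $w_j=(A/(c_jp_j))^{1/s_j}$. Then $w_0=1$ and $\alpha^j_k=A(\zeta^j_k/w_j)^{s_j}$. Suppose that $\zeta^j\le a$ and $\zeta^i\ge b>0$ on a set $S$ of objects, where $a\ge0$. Since $\alpha^i(S)\le1$,

$$\alpha^j(S)\le(a/w_j)^{s_j}(w_i/b)^{s_i}.\tag{10}$$

Because $\sum_k\alpha^j_kh^j_k\ge0$, (9) implies $\alpha^j\{\zeta^i\ge\eta\}\ge22\eta/Z\ge1/\Lambda$. Apply (10) with $a=Z$ and $b=\eta$ to members $0$ and $j\ge1$, in both orders. Together with (8), this gives

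$$\max\{(w_j/Z)^{s_j},(\eta/w_j)^{s_j}\}\le\Lambda^{s_0+1}\le2^{s_j}.$$

Thus $\eta/2\le w_j\le2Z$. Drop member $0$, pass to a subfamily on which $w_j$ varies by at most $\eta$, and renumber it $1,\dots,J$ in the same order.

*Step 3: separation.* Define the heavy objects of member $j$ by $H_j=\{k:\zeta^j_k>w_j-\eta\}$. Let $G_{ji}$ be their contribution to (9). On the support of $\alpha^j$ we have $h^j_k=\zeta^j_k$, and hence $h^i_k-h^j_k\le\zeta^i_k\le Z$.

Suppose $i<j$, and let $S=\{k\notin H_j:\zeta^i_k\ge\eta\}$. If $S$ is non-empty, (10) and (8) give

$$\alpha^j(S)\le(1-1/\Lambda)^{s_j}\Lambda^{s_i}\le1/\Lambda.$$

The objects outside $H_j$ thus contribute at most $\eta+Z/\Lambda\le2\eta$ to (9). Hence $G_{ji}\ge21\eta$.

Suppose $i>j$, and let $S=\{k:\zeta^i_k\ge w_i+\eta\}$. Now

$$\alpha^j(S)\le\Lambda^{s_j}(1+1/\Lambda)^{-s_i}\le1/\Lambda.$$

Objects of $H_j\setminus S$ in the support of $\alpha^j$ satisfy $h^i_k-h^j_k\le3\eta$. Hence $G_{ji}\le4\eta$.

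Put $g_j=\sum_{k\in H_j}\alpha^j_kx_k$, so that $\|g_j\|\le1$. Expanding the squared distances shows that $G_{ji}$ is within $2\eta$ of $2\langle g_j,O_j-O_i\rangle$. Therefore

$$M_{ji}=2\langle g_j,O_j-O_i\rangle-12\eta$$

is at least $r^2/4$ for $i<j$, and at most $-r^2/4$ for $i>j$.

*Step 4: the length of the sequence.* Let $z$ be the centre of the ball containing $\mathcal F$. Then $M_{ji}=\langle U_j,W_i\rangle$, where

$$U_j=\Big(2g_j,\ \frac{2\langle g_j,O_j-z\rangle-12\eta}{r}\Big),\qquad W_i=(z-O_i,\ r).$$

We have $\|U_j\|\le\sqrt{29}$ and $\|W_i\|\le\sqrt5\,r$. Theorem 2 gives

$$\frac{r^2}{2}J(\ln J-1)\le\frac{r^2}4\sum_{i\ne j}\frac1{|i-j|}\le\sum_{i\ne j}\frac{M_{ji}}{j-i}\le38Jr.$$

So $\ln J\le1+76/r$, as required. $\square$

**Proof for arbitrary penalties**

Let $F_m(z)$ be the mean of the $m$ largest values of $\|x_k-z\|^2$. On the unit ball, $F_m$ is convex and $4$-Lipschitz, with values in $[0,4]$. It is non-increasing in $m$.

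For each solution, monotonicity of $\partial\psi$ lets us order the objects so that both $\alpha_k$ and $d_k$ are non-increasing. The numbers $m(\alpha_m-\alpha_{m+1})$, with $\alpha_{n+1}=0$, form a probability distribution on $\{1,\dots,n\}$. Let $m_j(u)$, $u\in[0,1]$, be its non-decreasing quantile function for member $j$, and put $\varphi_j(u)=F_{m_j(u)}(O_j)$.

We have $\int_0^1F_{m_j(u)}(z)\,du\ge\sum_k\alpha^j_k\|x_k-z\|^2$, with equality at $z=O_j$. By (4),

$$\|O_j-z\|^2\le\int_0^1\big(F_{m_j(u)}(z)-\varphi_j(u)\big)\,du.\tag{11}$$

Let $Q=\lceil64/r^2\rceil$. Classify the members by the non-increasing integer sequence $\lceil Q\varphi_j(l/Q)/4\rceil$, $l=0,\dots,Q$. There are at most $\binom{2Q+1}{Q}\le4^Q$ classes. Fix one, and let $\varphi^+$ be the pointwise maximum of its functions $\varphi_j$. On $[l/Q,(l+1)/Q]$,

$$\varphi^+-\varphi_j\le4/Q+\varphi_j(l/Q)-\varphi_j((l+1)/Q).$$

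Hence $\int_0^1(\varphi^+-\varphi_j)\le8/Q$.

Put $\sigma=r^2/64$, and let $z$ maximise

$$\Phi(z)=\sum_j\exp\big(-\|O_j-z\|^2/(2\sigma^2)\big),$$

where the sum runs over the class. Let $\nu_j$ be the $j$th term divided by $\Phi(z)$. The first- and second-order conditions give $z=\sum_j\nu_jO_j$ and $\sum_j\nu_j\langle O_j-z,v\rangle^2\le\sigma^2$ for every unit vector $v$. By Cauchy–Schwarz, the $\nu$-mean of the centres in any non-empty subset $B$ is within $\sigma\nu(B)^{-1/2}$ of $z$.

Apply this to $B_j(u)=\{i:m_i(u)\le m_j(u)\}$. Each of its members satisfies $F_{m_j(u)}(O_i)\le\varphi_i(u)\le\varphi^+(u)$. Convexity and the Lipschitz bound give

$$F_{m_j(u)}(z)\le\varphi^+(u)+4\sigma\,\nu(B_j(u))^{-1/2}.$$

Sorting the members by $m_j(u)$ shows that $\sum_j\nu_j\,\nu(B_j(u))^{-1/2}\le\int_0^1x^{-1/2}dx=2$. Averaging (11) therefore yields

$$\sum_j\nu_j\|O_j-z\|^2\le8/Q+8\sigma\le r^2/4.$$

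The left side equals $\frac12\sum_{i,j}\nu_i\nu_j\|O_i-O_j\|^2$, which is at least $\frac{r^2}2(1-\max_j\nu_j)$. So some $\nu_j$ is at least $1/2$, and hence $\Phi(z)\le2$.

At the centre of the ball containing $\mathcal F$, every term of $\Phi$ is at least $e^{-8192/r^2}$. The class thus has at most $2e^{8192/r^2}$ members. $\square$

**Proof of the upper bounds in Theorem 1**

Part (a) is Theorem 3(i). For (b) and (c), let $S_0$ be an $\varepsilon$-separated set of centres, and let $S_{l+1}$ be a maximal $2^{l+1}\varepsilon$-separated subset of $S_l$. The balls of radius $2^{l+1}\varepsilon$ about $S_{l+1}$ cover $S_l$. Theorem 4 with $r=2^l\varepsilon$ therefore bounds $\ln(|S_l|/|S_{l+1}|)$ by $O(1/r)$ and $O(1/r^2)$, respectively. Once $2^l\varepsilon>2$, only one point remains. Summing the geometric series proves (b) and (c). Part (d) follows from (b) and (7). $\square$

## 5. Constructions

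Sections 5.1–5.3 prove the lower bounds in Theorem 1. Sections 5.4 and 5.5 treat the Gaussian kernel and negative data.

For even $m$ and $\|v\|\le1$, a *group of size $m$ at $v$* consists of $m/2$ copies of each unit vector $(v,\pm\sqrt{1-\|v\|^2})$. We identify $u$ with $(u,0)$. The group has mean $v$, and each member has squared distance $1-2\langle v,u\rangle+\|u\|^2$ from $u$. All vectors named $e$ or $f$ below are orthonormal.

Suppose $(u,\rho)$ minimises the objective $E_0$ of a subset of the data, and $(O,\rho^*)$ minimises the full objective $E$. By (3),

$$E_0(u,\rho)+\|O-u\|^2\le E_0(O,\rho^*)\le E(O,\rho^*)\le E(u,\rho).$$

Consequently,

$$\|O-u\|^2\le\text{the total penalty of the other objects at }(u,\rho).\tag{12}$$

All candidate solutions in Sections 5.1–5.3 have $\rho>0$, so those lower bounds also hold if $\rho\ge0$ is imposed.

### 5.1 A fixed exponent

Let $\delta=2\varepsilon$ and let $T$ be a large integer. For $j=1,\dots,\lfloor\delta^{-2}\rfloor$, place a group of size $2T^j$ at

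$$v_j=\delta(e_1+\dots+e_{j-1}+e_j/2).$$

These positions are $\sqrt2\,\varepsilon$-separated.

Take centre $v_j$, and choose $\rho$ so that group $j$ has $h=\delta^2/2$. Every later group then has $h=0$. Choose $c$ with $2T^jcp(\delta^2/2)^{p-1}=1$. By (2), this candidate is optimal for group $j$ alone. The penalty of the earlier groups tends to zero as $T\to\infty$. By (12), the true centre tends to $v_j$, which proves (a).

### 5.2 A free exponent

Let $\delta=2\varepsilon$, and take an integer $D$ with $1\le D\le1/(44\varepsilon)$. Number the $J=2^D$ leaves of a complete binary tree from left to right. Let $P_j$ be the set of the $D$ non-root nodes on the path to leaf $j$, and let $Q_j$ be the set of their left siblings. Then $|Q_i\cap P_j|$ is $1$ if $j<i$ and $0$ otherwise. Define

$$u_j=\delta f_j+\frac{\delta}{\sqrt D}\sum_{t\in P_j}e_t,\qquad g_i=8\delta f_i+12\delta\sqrt D\sum_{t\in Q_i}e_t .$$

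Put $\tau=4\delta^2$. Then $\|u_j\|^2=2\delta^2$, and $2\delta^2\le\|u_i-u_j\|^2\le\tau$ for $i\ne j$. Moreover,

$$2\langle g_i,u_j\rangle=\begin{cases}0,&i<j,\\4\tau,&i=j,\\6\tau,&i>j,\end{cases}\qquad\quad\|u_i\pm g_i\|\le22\delta D\le1 .$$

Let $s_i=16^i$ and $m=2\cdot9^{s_J}$. For each $i$, place

- a group $H_i$ of size $m(8/9)^{s_i}$ at $u_i-g_i$;
- a group $L_i$ of size $m\,8^{s_i}$ at $u_i+g_i$.

We show that the parameters

$$p_j=1+s_j,\qquad c_j=\frac1{2mp_j(8\tau)^{s_j}}$$

give a centre close to $u_j$. At centre $u_j$ with $\rho=1-22\delta^2$,

$$h=5\tau+\|u_i-u_j\|^2\pm2\langle g_i,u_j\rangle,$$

with the plus sign on $H_i$ and the minus sign on $L_i$. This gives:

| | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|
| $h$ on $H_i$ | $\le6\tau$ | $9\tau$ | $\le12\tau$ |
| $h$ on $L_i$ | $\le6\tau$ | $\tau$ | $\le0$ |

The weights $c_jp_jh^{s_j}$ sum to exactly $1/2$ on each of $H_j$ and $L_j$, and their weighted mean is $u_j$. By (2), the candidate is optimal for $H_j\cup L_j$.

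Any other group $G$ with $h>0$ pays

$$\frac{h}{2p_j}\cdot\frac{|G|}{m}\Big(\frac h{8\tau}\Big)^{s_j}.$$

For $i<j$, we have $|G|/m\le8^{s_j/16}$ and $8^{1/16}\cdot\frac34<1$. These groups together pay at most $6(j-1)\tau/16^j\le6\tau/256$.

For $i>j$, the group $L_i$ pays nothing. Since $s_i\ge16(i-j)s_j$ and $(8/9)^{16}<1/6$, the group $H_i$ pays at most

$$\tau\big(\tfrac32\cdot6^{-(i-j)}\big)^{s_j}\le\tau\,4^{-16(i-j)}.$$

The total is below $\tau/40=\delta^2/10$. By (12), the true centre is within $\delta/\sqrt{10}$ of $u_j$. The $2^D$ true centres are thus separated by $(\sqrt2-2/\sqrt{10})\delta>\varepsilon$. This proves (b), in the explicit form

$$N_{\rm all}(\varepsilon)\ge2^{\lfloor1/(44\varepsilon)\rfloor}.$$

The training set has at most $4J\cdot72^{16^J}\le\exp(e^{4J})$ objects. Hence $N_{\rm all}(n,\varepsilon)\ge2^D$ whenever also $2^{D+2}\le\ln\ln n$.

Finally, take the three objects $e,-e,-e$, with $p=1$ and $c\in[1/3,1/2]$. The weights $(c,\frac{1-c}2,\frac{1-c}2)$ satisfy (2) with centre $(2c-1)e$ and $\rho=4c^2$. Thus $N_{\rm all}(n,\varepsilon)\ge1/(3\varepsilon)$. The larger of these two lower bounds gives (d).

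### 5.3 Arbitrary convex penalties

Let $K$ be the largest even integer not exceeding $1/(128\varepsilon^2)$. For $l=1,\dots,K$, place a group of size $2^l$ at

$$v_l=\big((l/K)e_0+e_l\big)/\sqrt2 .$$

For $\xi\in\{\pm1\}^K$ with zero sum, put $\beta_l=(1+\xi_l/8)/K$ and $u_\xi=\sum_l\beta_lv_l$. Then

$$2\langle v_l,u_\xi\rangle=\gamma l/K+\beta_l,\qquad\text{where }\gamma=\sum_l\beta_l\,l/K\ge7/16.$$

Since $|\beta_{l+1}-\beta_l|\le1/(4K)$, the squared distance from $u_\xi$ to group $l$ strictly decreases in $l$. So does the weight $\beta_l2^{-l}$.

Choose $\rho>0$ below all these squared distances. There is a continuous non-decreasing function $\psi'$, vanishing on $(-\infty,0]$, that maps each group's slack to its weight. Its integral is a penalty, and by (2) the resulting centre is $u_\xi$.

The Gilbert–Varshamov bound gives at least $e^{L/8}$ vectors in $\{\pm1\}^L$ at pairwise Hamming distance at least $L/4$. Take $L=K/2$ and append to each vector its negative. For the resulting $e^{K/16}$ or more choices of $\xi$,

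$$\|u_\xi-u_{\xi'}\|^2\ge\frac12\cdot\frac K4\cdot\frac1{16K^2}\ge\varepsilon^2 .$$

This proves (c) and completes the proof of Theorem 1. $\square$

### 5.4 The Gaussian kernel

The preceding examples use the linear kernel on unit vectors. A super-polynomial gain also occurs with a sufficiently wide Gaussian kernel.

**Theorem 5** *For every $\varepsilon>0$, some Euclidean training set and Gaussian kernel have at least $2^{\lfloor1/(200\sqrt\varepsilon)\rfloor}$ $\varepsilon$-separated $\ell_p$ centres as $p$ and $c$ vary.*

**Proof**

We may assume $200\sqrt\varepsilon\le1$. Take the set of Section 5.2 with separation $\sqrt{20\varepsilon}$, and write this separation as $10\lambda$. Let $\phi$ be the feature map of $\exp(-\lambda^2\|x-x'\|^2/2)$, and put $\tilde x_k=\phi(x_k)/\lambda$. The squared-distance matrices $\mathbf D$ and $\tilde{\mathbf D}$ of the two sets differ entrywise by at most $4\lambda^2$.

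Let $\alpha$ and $\tilde\alpha$ be their weights for the same $(p,c)$, and put $b=\alpha-\tilde\alpha$. Conditions (2) and (4) need no norm bound. By (4), $h_k$ equals $(\mathbf D\alpha)_k$ plus a constant, and likewise for $\tilde h_k$. Monotonicity of $\partial\psi$ gives $b^\top(\mathbf D\alpha-\tilde{\mathbf D}\tilde\alpha)\ge0$. Hence

$$2\Big\|\sum_kb_kx_k\Big\|^2=-b^\top\mathbf Db\le b^\top(\mathbf D-\tilde{\mathbf D})\tilde\alpha\le8\lambda^2 .$$

The points $\sum_k\tilde\alpha^j_kx_k$ are therefore $6\lambda$-separated. Replacing $x_k$ by $\tilde x_k$ changes their squared distances by at most $8\lambda^2$, which leaves them $5\lambda$-separated. Rescaling the features by $\lambda$ only changes the corresponding values of $c$, and gives separation $5\lambda^2=\varepsilon$. $\square$

### 5.5 Training with negative objects

With labels $y_k=\pm1$ and a common constant $c$ for both classes, the objective of [1] is $\rho+c\sum_k(y_kh_k)_+^p$.

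**Theorem 6** *Consider this objective with unit-length features, and count only solutions with $\rho\ge0$. A fixed exponent gives at most $1+\varepsilon^{-2}$ $\varepsilon$-separated centres. In contrast, for any distinct exponents $p_1,\dots,p_J\ge1$, there are a labelled training set and constants $c_1,\dots,c_J$ whose $J$ centres are $1/3$-separated.*

**Proof**

The slacks are now $\zeta_k=(y_kh_k)_+$. The optimality conditions give $\sum y_k\alpha_k=1$ and $O=\sum y_k\alpha_kx_k$. Identity (4) holds with weights $y_k\alpha_k$ and

$$V=1-\|O\|^2=\rho+\sum_k\alpha_k\zeta_k\in[0,1].$$

The proof of Theorem 3(i) then gives the first claim.

For the second, fix $0<g<\min_{i\ne j}(p_i-p_j)^2$ and let $t\to\infty$. Put

$$\theta_i=e^{-2tp_i},\qquad m_i=2\lceil e^{tp_i^2}\rceil,\qquad c_j=e^{t(p_j^2-g)} .$$

Then $c_jm_i\theta_i^{p_j}=\Theta(e^{t((p_i-p_j)^2-g)})$. This tends to $0$ if $i=j$, and to $\infty$ otherwise. Choose an even $m=m(t)$ such that $c_jm\theta_i^{p_j}\to\infty$ for all $i,j$.

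At each of the positions

$$z_1=\frac{e_0}2,\qquad z_2=z_1+\frac{e_1+\dots+e_J-e_0}{2J},\qquad v_i=z_1+\frac{\theta_ie_i}2,$$

place one positive and one negative group. Their sizes are $m$ at $z_1$ and $z_2$, and $m_i$ at $v_i$. By symmetry and uniqueness, the centre has the form $O=\sum_io_ie_i$. Under $(p_j,c_j)$, each position pays its group size times $c_j|h|^{p_j}$. Also,

$$h(v_i)=h(z_1)-\theta_io_i,\qquad h(z_2)=h(z_1)-\frac{o_1+\dots+o_J-o_0}{J},$$

and $\rho=\|O\|^2+1-o_0-h(z_1)$.

The candidate $O=(e_0+e_j)/4$ with $h(z_1)=0$ has objective $7/8+o(1)$. Half the penalty at $z_1$ absorbs the term $-h(z_1)$ up to $o(1)$. So a minimiser exists, and its centre and all its penalties remain bounded.

It follows that $h(z_1)$ and $h(z_2)$ are $o(\theta_i)$ for every $i$, and that $h(v_i)=o(\theta_i)$ for $i\ne j$. Thus $o_i\to0$ for $i\notin\{0,j\}$, and $o_j-o_0\to0$. Subject to these limiting constraints, $\|O\|^2+1-o_0\le7/8$ holds only at the candidate. Hence $O\to(e_0+e_j)/4$ and $\rho\to7/8$. These limits are $\sqrt2/4>1/3$ apart. $\square$

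### 5.6 Discussion

The example in Section 5.2 uses very large exponents and samples. Theorem 1(d) shows that a triply exponential sample is necessary for the full gain, so (7) is the more informative bound at practical sizes.

Theorem 3 also limits what finer tuning can achieve. For $\varepsilon\le1$, take the exponents $(1+\varepsilon^2/4)^l$, $l=0,1,\dots$, up to the first one exceeding $1+2\varepsilon^{-2}\ln n$. With $c$ free and positive data only, they approximate every $\ell_p$ centre to within $\varepsilon$.

Changing the shape of the penalty can achieve much more. The set in Section 5.3 has fewer than $2^{K+1}$ objects. By (7), all but $O(\varepsilon^{-4}\ln(1/\varepsilon))$ of its exponentially many centres are farther than $\varepsilon/4$ from every $\ell_p$ centre.

These results count the available descriptions and do not assert that a particular one has smaller test error. For the Gaussian kernel, the order of the logarithm of the $\ell_p$ count remains open between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

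## 6. Conclusion

We measured the descriptive capacity of $\ell_p$-SVDD by the number of separated centres that it can produce. For positive data in the unit ball, freeing the exponent raises the worst-case count from $\Theta(\varepsilon^{-2})$ to $\exp(\Theta(1/\varepsilon))$. Arbitrary convex slack penalties raise it to $\exp(\Theta(1/\varepsilon^2))$ and no further. With negative objects, the exponent alone makes the count unbounded.

## References

[1] S. Rahimzadeh Arashloo, $\ell_p$ slack norm support vector data description, arXiv:2203.08932, 2022.

[2] D. Tax, R. Duin, Support vector data description, Machine Learning 54, 2004.

[3] W.-C. Chang, C.-P. Lee, C.-J. Lin, A revisit to support vector data description, technical report, National Taiwan University, 2013.

[4] A. Dastmalchi Saei, S. Rahimzadeh Arashloo, Deep convolutional large-margin $\ell_p$-SVDD for visual anomaly detection, arXiv:2607.22212, 2026.

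[5] B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, Journal of Computational Geometry 3, 2012.

[6] J. Giesen, J. Müller, S. Laue, S. Swiercy, Approximating concavely parameterized optimization problems, NIPS, 2012.

[7] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, I. Takeuchi, Safe grid search with optimal complexity, ICML, 2019.

[8] D. Chakrabarty, C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, STOC, 2019.

[9] S. Gupta, J. Moondra, M. Singh, Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees, arXiv:2311.03230, 2023.

[10] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, 1980–81.

[11] R. C. James, Some self-dual properties of normed linear spaces, Annals of Mathematics Studies 69, 1972.

[12] S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Mathematica 34, 1970.

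[13] J. Forster, N. Schmitt, H. U. Simon, T. Suttorp, Estimating the optimal margins of embeddings in Euclidean half spaces, Machine Learning 51, 2003.

[14] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probability Theory and Related Fields 176, 2020.

[15] H. L. Montgomery, R. C. Vaughan, Hilbert's inequality, Journal of the London Mathematical Society (2) 8, 1974.
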